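# The Minimax Regret of Linear Bandits under Exact Sliding-Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of $d$-dimensional linear bandits in which each run of $w$ consecutive actions has to lie in a known set. For convex, cyclically invariant constraints with transition diameter $\tau$, Hosseini, Abbasi-Yadkori and Vakili (2026) proved regret $\widetilde{\mathcal O}(d\sqrt T+\tau d+w)$ and asked whether $\tau d$ can be replaced by $\tau$. We show that neither expression gives the true rate, which is
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+d\sqrt\tau\,T^{1/4}+\tau\}\big).$$
Our upper bound holds for the same class of instances as theirs and is smaller by a factor of up to $\widetilde\Theta(d)$. It comes from exploring with small oscillations around one carefully chosen point. The lower bound rests on an inequality between information and path length. Without cyclic invariance the improvement is impossible: their bound $\widetilde{\mathcal O}(d\sqrt T+dD+w)$, in terms of the history-state diameter $D$, is optimal up to logarithms even for convex constraints.

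## 1 Introduction

A learner that operates under ramp limits or rolling budgets cannot jump to whichever action it would like to test. Hosseini et al. (2026) formalize this by requiring the actions of a linear bandit to satisfy
$$(x_{t-w+1},\ldots,x_t)\in\mathcal C,\qquad t=w,\ldots,T.$$
Suppose $\mathcal C$ is convex and cyclically invariant, and any two stationary actions can be joined in $\tau$ rounds. Their algorithm then makes $\widetilde{\mathcal O}(d)$ switches and has regret $\widetilde{\mathcal O}(d\sqrt T+\tau d+w)$. They show that transitions can cost $\Omega(\tau)$ and leave the factor $d$ between the two bounds as an open problem.

We resolve it by treating the *amplitude* of exploration as a parameter. The following calculation is only a guide, but it predicts the answer. Suppose the remaining candidates are $\epsilon$-optimal, and the learner moves a fraction $\alpha$ of the way along each of $d$ directions. Halving $\epsilon$ takes about $d^2/(\alpha\epsilon)^2$ rounds, each costing $\epsilon$, while the movement should cost $d\tau\alpha$. The best $\alpha$ gives a total of $(d^4\tau^2/\epsilon)^{1/3}$. Balancing this against $T\epsilon$ gives $d\sqrt\tau\,T^{1/4}$.

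Two obstacles separate this calculation from a proof. First, the model promises only complete transitions of length $\tau$, so we must show that short moves can be made quickly (Proposition 4.3). Second, different directions may be available only near different points, and visiting $d$ such points would cost $\tau d$ again. We show that a single point always offers enough directions (Theorem 4.4).

We obtain three results.

**(i)** Under convexity and cyclic invariance, an exactly feasible policy has regret
$$\mathcal O\big(d\sqrt T+d\sqrt\tau\,T^{1/4}\log^{3/2}(ed)+\tau\log\log(16T)+w\big)$$
(Theorem 5.2).

**(ii)** In the worst case, every policy has regret $\Omega(\min\{T,d\sqrt T+d\sqrt\tau\,T^{1/4}+\tau\})$, already for $w=2$ (Theorem 5.1).

**(iii)** If either convexity or cyclic invariance is dropped, the product of dimension and diameter is unavoidable up to logarithms (Theorem 6.1 and Proposition 6.2).

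## 2 Related Work

**Table 1.** Worst-case regret, omitting logarithms, the additive $w$, and the cap at $T$. The earlier bounds are from Hosseini et al. (2026).

| Constraint | Earlier upper bound | Earlier lower bound | Minimax rate (this paper) |
|---|---|---|---|
| Convex and cyclic | $d\sqrt T+\tau d$ | $d\sqrt T+\tau$ | $d\sqrt T+d\sqrt\tau\,T^{1/4}+\tau$ |
| Convex only, or general | $d\sqrt T+dD$ | none stated for $D$ | $d\sqrt T+dD$ |

**Sliding-window constraints.** The model, both diameters, and the reduction to stationary actions are due to Hosseini et al. (2026). We improve their Theorem 5.4 and prove that their Theorem 6.5 is nearly tight. We know of no other bounds for this model.

**Elimination and experimental design.** Our outer loop is phased elimination (Lattimore and Szepesvári, 2020). Schedules with $\mathcal O(\log\log T)$ phases come from work on switching and batching (Cesa-Bianchi et al., 2013; Gao et al., 2019; Ruan et al., 2021). Without constraints, regret $\mathcal O(d\sqrt T)$ with no logarithm is known (arXiv:2612.23457; Gopalan, 2026). The first of these papers matches each phase's confidence level to the cost of its failure, as we do. Gaussian width is used as a design criterion by Katz-Samuels et al. (2020), Wagenmaker et al. (2021) and Maiti et al. (2026). Our design problem has the extra requirement that all measurements be available from a common point.

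**Movement costs and deterministic MDPs.** Koren et al. (2017) study adversarial bandits with a metric movement cost. Our hard instance encodes such a cost in a convex constraint. Travel between distant states is a familiar source of regret in deterministic MDPs (Ortner, 2010), and Proposition 6.2 is an elementary example of it. Estimating a slope from a small periodic perturbation is the basic idea of extremum seeking (Krstić and Wang, 2000).

**Convex geometry.** Theorem 4.4 combines a homothety argument in the style of Rogers and Shephard (1958) with the extremal-position method and the $K$-convexity estimate presented by Pisier (1989). We sparsify designs with the barrier method of Batson et al. (2012).

## 3 Problem Formulation

The learner knows a horizon $T$, a window length $2\le w\le T$, an action set $\mathcal X\subset\mathbb R^d$, and a constraint $\mathcal C\subseteq\mathcal X^w$. In round $t$ it chooses $x_t$ from past observations and sees
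$$Y_t=\langle\theta^\star,x_t\rangle+\eta_t,\qquad \mathbb E[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{s^2/2}\quad(s\in\mathbb R).$$
We assume $\|\theta^\star\|\le1$ and $\|x\|\le1$ on $\mathcal X$, in the Euclidean norm. Other norm bounds and noise levels reduce to this case by rescaling.

A policy is *admissible* if all its windows lie in $\mathcal C$ almost surely. Let $V_T^{\rm off}(\theta^\star)$ be the largest total mean reward of a feasible sequence, and put
$$\operatorname{Reg}^{\rm off}_\pi(T;\theta^\star)=V_T^{\rm off}(\theta^\star)-\mathbb E_\pi\sum_{t=1}^T\langle\theta^\star,x_t\rangle\le 2T.$$
Our lower bounds use independent $N(0,1)$ noise and allow randomized policies.

The letters $c,C$ denote positive universal constants that may change between occurrences. For a compact set $K$, write $h_K(y)=\max_{v\in K}\langle v,y\rangle$. Its Gaussian width is $\mathsf W(K)=\mathbb E\,h_K(g)$, where $g$ is standard Gaussian. For $p\in\mathbb R^w$ and $v\in\mathbb R^d$, write $p\otimes v=(p_1v,\ldots,p_wv)$.

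## 4 Geometry: Small Moves under Cyclic Symmetry

This section shows that complete transitions always give rise to useful small moves.

**Assumption 4.1.** The sets $\mathcal X$ and $\mathcal C$ are nonempty, compact and convex, and $\mathcal C$ is invariant under cyclic shifts of its $w$ entries.

The set of stationary actions, $\mathcal Z=\{z:\mathbf 1\otimes z\in\mathcal C\}$, is compact and convex. We use two observations of Hosseini et al. (2026). Averaging the cyclic shifts of a window shows that *the mean of every feasible window lies in $\mathcal Z$*. Cutting a feasible sequence into blocks of length $w$ then gives
$$V_T^{\rm off}(\theta^\star)\le T\langle\theta^\star,z^\star\rangle+2(w-1),\qquad z^\star\in\arg\max_{z\in\mathcal Z}\langle\theta^\star,z\rangle. \tag{1}$$
We say that the learner *rests at* $z\in\mathcal Z$ if its last $w-1$ actions equal $z$.

**Assumption 4.2.** The transition diameter is at most the integer $\tau\ge1$. That is, for all $z,z'\in\mathcal Z$, a learner resting at $z$ can come to rest at $z'$ in at most $\tau$ feasible rounds.

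If $\mathcal Z$ has more than one point, then $\tau\ge w-1$. Define the centered ramp $\psi\in\mathbb R^w$ by $\psi_j=j-(w+1)/2$. For $b\in\mathcal Z$, let
$$G_b=\Big\{v\in\mathbb R^d:\ \mathbf 1\otimes b\pm\frac{\psi\otimes v}{2\tau}\in\mathcal C\ \text{ for both signs}\Big\}.$$
Each $G_b$ is symmetric and contains $0$. The set $\{(b,v):b\in\mathcal Z,\ v\in G_b\}$ is closed and convex.

**Proposition 4.3.** *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) Every $v\in\mathcal Z-\mathcal Z$ belongs to $G_b$ for some $b\in\mathcal Z$.*

*(b) Let $b\in\mathcal Z$ and $\gamma\in(0,1)$. If $a_t\in\mathcal Z$ and $a_{t+1}-a_t\in\frac{\gamma}{4\tau}G_b$ for all $t$, then the sequence $x_t=(1-\gamma)a_t+\gamma b$ is feasible.*

Appendix C.1 contains the proof. Placing weight $\gamma$ on the *anchor* $b$ thus permits motion at speed of order $\gamma/\tau$ in the directions of $G_b$. In part (a), however, the anchor depends on the direction. The next theorem removes this dependence for the purpose of estimation.

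**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\mathcal A\subseteq\mathcal Z$ be compact and convex with more than one point, and let $K=\mathcal A-\mathcal A$. There are $a\in\mathcal A$, $b\in\mathcal Z$ and $u_1,\ldots,u_{4d}\in G_b$, with $a\pm u_i/2\in\mathcal A$, such that $V=\sum_iu_iu_i^\top$ is invertible on $\operatorname{span}K$ and*
$$\mathsf W(V^{-1/2}K)\le C\sqrt d\,\log^3(ed).$$

The proof is in Appendix C.2. For comparison, an unrestricted design of $4d$ points of $K$ guarantees $C\sqrt d$.

## 5 Reachability: The Minimax Rate under Cyclic Symmetry

### 5.1 Why the Dimension Cannot Be Removed

A convex constraint can make the learner pay, through one coordinate, for the distance it travels in the others. Learning $d$ parameters requires a long path, which leads to the following bound.

**Theorem 5.1.** *Let $d\ge2$ and $2\le w\le\tau/2+1$. There is a pair $(\mathcal X,\mathcal C)$ satisfying Assumptions 4.1 and 4.2 such that, for every $T\ge w$ and every admissible policy $\pi$,*
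$$\sup_{\|\theta^\star\|\le1}\operatorname{Reg}^{\rm off}_\pi(T;\theta^\star)\ge c\min\big\{T,\ d\sqrt T+d\sqrt\tau\,T^{1/4}+\tau\big\}.$$

We prove this in Appendix D.1. It rules out every guarantee of the form $\widetilde{\mathcal O}(d\sqrt T+\tau d^{1-s}+w)$ with fixed $s\in(0,1]$. Indeed, take $w=2$, $\tau=d^6$ and $T=\lceil d^{12-2s}\rceil$. Such a guarantee would be $\widetilde{\mathcal O}(d^{7-s})$, whereas the lower bound is $\Omega(d^{7-s/2})$.

### 5.2 Small-Amplitude Elimination

The policy keeps a convex set $\mathcal A\subseteq\mathcal Z$ of candidates believed to be $\epsilon$-optimal. In each phase it takes $a,b,u_i$ from Theorem 4.4 and makes one transition, to $(1-\gamma)a+\gamma b$ with $\gamma=\epsilon/4$. It then traces a small triangular wave along each $u_i$, estimates reward differences by least squares, and shrinks $\mathcal A$. If the required wave is too large to fit in $\mathcal A$, the phase uses ordinary switching instead. Appendix D.2 specifies the policy in full.

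**Theorem 5.2.** *Suppose Assumptions 4.1 and 4.2 hold, and let $\ell_T=\log\log(16T)$. Small-amplitude elimination is admissible and, for all $\|\theta^\star\|\le1$,*
$$\operatorname{Reg}^{\rm off}_\pi(T;\theta^\star)\le C\Big(d\sqrt T+\min\big\{d\sqrt\tau\,T^{1/4}\log^{3/2}(ed),\ d\tau\ell_T\big\}+\tau\ell_T+w\Big).$$

The proof is in Appendix D.2. The term $d\sqrt\tau\,T^{1/4}$ is the geometric mean of $d\sqrt T$ and $\tau d$. It therefore improves on the earlier bound whenever $T\ll\tau^2$, which is the range where transitions dominate that bound. For example, at $\tau=d^6$ and $T=d^8$ the guarantee falls from $\widetilde{\mathcal O}(d^7)$ to $\widetilde{\mathcal O}(d^6)$. For $T\ge\tau^2$ the gain is only logarithmic.

**Corollary 5.3.** *For $d\ge2$ and $2\le w\le\min\{T,\tau/2+1\}$, the minimax regret, in the worst case over constraints satisfying Assumptions 4.1 and 4.2, equals $\min\{T,d\sqrt T+d\sqrt\tau\,T^{1/4}+\tau\}$ up to a factor $\mathcal O(\log^{3/2}(ed)+\ell_T)$.*

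This follows from Theorems 5.1 and 5.2 and the trivial bound $2T$.

## 6 Hardness: Learning beyond Cyclic Symmetry

For a general constraint, let $\mathcal S_1$ be the set of length-$(w-1)$ prefixes of windows in $\mathcal C$. The *history-state diameter* is the largest number of feasible rounds needed to pass from one element of $\mathcal S_1$ to another. It is at least the transition diameter. When it is at most $D$, Hosseini et al. (2026, Theorem 6.5) obtain regret $\widetilde{\mathcal O}(d\sqrt T+dD+w)$.

Without cyclic invariance, a convex constraint can force trajectories to be so smooth that they reveal only a logarithmic number of new directions every $D$ rounds.

**Theorem 6.1.** *Let $d\ge1$ and $D\ge50$, and let $\mathcal X$ be the unit ball. There is a compact convex constraint with $w=\mathcal O(\log D)$ and history-state diameter at most $D$ such that, for every $T\ge w$ and every admissible $\pi$,*
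$$\sup_{\|\theta^\star\|\le1}\operatorname{Reg}^{\rm off}_\pi(T;\theta^\star)\ge c\min\Big\{T,\ d\sqrt T+\frac{dD}{\log^3D}\Big\}.$$

Cyclic invariance without convexity does not help either.

**Proposition 6.2.** *For $d\ge4$ and $D\ge2$, there is a finite, cyclically invariant constraint with $w=2$ and history-state diameter at most $D$ on which every admissible policy has worst-case regret at least $c\min\{T,dD\}$.*

Both results are proved in Appendix E. Taking $D=d^6$ and $T=d^8$ shows that Theorem 5.2 fails if either hypothesis is removed.

## 7 Conclusion

Convexity and cyclic invariance were introduced to make stationary actions nearly optimal. Together they also make exploration cheaper, because the cost of a move can be made proportional to its size. The worst-case price of reachability is then $\tau+d\sqrt\tau\,T^{1/4}$, up to logarithms. With only one of the two properties, it is the product of dimension and diameter.

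# Supplementary Materials

## A Limitations and Extensions

Our results concern regret, and we make no claim about running time. The policy uses $T$, $\tau$ and the set $\mathcal C$ itself. It solves the design problem of Theorem 4.4, where Hosseini et al. (2026) call an optimistic-action oracle. We do not know whether the factors $\log^{3/2}(ed)$ and $\ell_T$ are necessary. The lower bounds are worst-case over constraints, and Theorem 5.1 does not cover $w-1\le\tau<2(w-1)$.

## B Standard Tools

Below, $g$ is standard Gaussian in $\mathbb R^k$. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$.

**(T1) $K$-convexity** (Pisier, 1989, Chapter 2, with John's theorem). For every norm $\|\cdot\|_*$ on $\mathbb R^k$ and every bounded measurable $f:\mathbb R^k\to\mathbb R^k$, the matrix $H=\mathbb E[f(g)g^\top]$ satisfies
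$$(\mathbb E\|Hg\|_*^2)^{1/2}\le C\log(ek)\,(\mathbb E\|f(g)\|_*^2)^{1/2}.$$

**(T2) Urysohn's inequality** (Pisier, 1989, Chapter 1). Every compact convex $Q\subset\mathbb R^j$ has $\mathsf W(Q)\ge cj\operatorname{vol}(Q)^{1/j}$.

**(T3) Sub-Gaussian comparison** (Talagrand, 2014, Chapter 2; Vershynin, 2018, Section 8.6). If $\xi$ is $\sigma$-sub-Gaussian and $Q$ is compact and symmetric, then with probability at least $1-2e^{-s^2}$,
$$h_Q(\xi)\le C\sigma\Big(\mathsf W(Q)+s\max_{v\in Q}\|v\|\Big).$$
Since $\max_{v\in Q}\|v\|\le\sqrt{\pi/2}\,\mathsf W(Q)$, for $\delta\le1/2$ we get $h_Q(\xi)\le C\sigma\mathsf W(Q)\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$.

**(T4) Optimal design** (Kiefer and Wolfowitz, 1960). A compact set $K$ spanning $\mathbb R^k$ supports a distribution whose second-moment matrix $\Sigma$ satisfies $\max_{v\in K}v^\top\Sigma^{-1}v=k$. In particular, $\mathsf W(\Sigma^{-1/2}K)\le k$.

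We also use that $\mathbb Eh_K(\xi)$, for centered Gaussian $\xi$, is monotone in the covariance of $\xi$. This follows from Jensen's inequality.

## C Proofs for Section 4: Geometry

### C.1 Proof of Proposition 4.3

**(a)** Write $v=z'-z$ with $z,z'\in\mathcal Z$. We may assume $v\neq0$. Take a transition from $z$ to $z'$ and pad it with copies of $z'$ to length exactly $\tau$. This gives a feasible sequence $x_{2-w},\ldots,x_\tau$ whose first $w-1$ terms equal $z$ and whose last $w-1$ terms equal $z'$.

Let $\overline W\in\mathcal C$ be the average of its $\tau$ windows, so that $\overline W_j=\frac1\tau\sum_{t=1}^\tau x_{t-w+j}$. For $1\le j<w$, telescoping gives
$$\overline W_{j+1}-\overline W_j=\frac{x_{\tau-w+j+1}-x_{1-w+j}}\tau=\frac v\tau.$$
Hence $\overline W=\mathbf 1\otimes b_++\psi\otimes v/\tau$, where the mean $b_+$ lies in $\mathcal Z$. A transition from $z'$ to $z$ similarly gives $b_-\in\mathcal Z$ with $\mathbf 1\otimes b_--\psi\otimes v/\tau\in\mathcal C$.

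Average the first of these windows with $\mathbf 1\otimes b_-$, and the second with $\mathbf 1\otimes b_+$. This shows $v\in G_b$ for $b=(b_++b_-)/2$.

**(b)** Consider one window, indexed by $1,\ldots,w$, and let $\bar a\in\mathcal Z$ be the mean of $a_1,\ldots,a_w$. As $G_b$ is convex and contains $0$, we can write $(1-\gamma)(a_{k+1}-a_k)=\frac\gamma{4\tau}v_k$ with $v_k\in G_b$.

For $1\le k<w$, let $\psi^k$ be the cyclic shift of $\psi$ whose largest entry is in position $k$. The vector $(\psi-\psi^k)/w$ has mean zero and is constant except for a jump of $+1$ between positions $k$ and $k+1$. A window is determined by its mean and its successive differences. Therefore $(x_1,\ldots,x_w)=(1-\gamma)\mathbf 1\otimes\bar a+\gamma B$, where
$$
\begin{aligned}
B&=\mathbf 1\otimes b+\frac1{4\tau w}\sum_{k=1}^{w-1}(\psi-\psi^k)\otimes v_k\\
&=\frac1w\mathbf 1\otimes b+\frac1{2w}\sum_{k=1}^{w-1}\Big[\Big(\mathbf 1\otimes b+\frac{\psi\otimes v_k}{2\tau}\Big)+\Big(\mathbf 1\otimes b-\frac{\psi^k\otimes v_k}{2\tau}\Big)\Big].
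\end{aligned}
$$
Every window in the last line lies in $\mathcal C$, by the definition of $G_b$ and cyclic invariance. The weights sum to one. So $B\in\mathcal C$, and then $(x_1,\ldots,x_w)\in\mathcal C$. ∎

### C.2 Proof of Theorem 4.4

The first lemma finds a good design inside a single fiber of a convex set. The second reduces it to $4d$ points.

**Lemma C.1.** *Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $K\subset\mathbb R^k$ be a symmetric convex body. Let $\mathcal R\subseteq\Omega\times K$ be compact and convex. Suppose that every fiber $\mathcal R_\omega=\{v:(\omega,v)\in\mathcal R\}$, $\omega\in\Omega$, is symmetric and contains $0$, and that the fibers cover $K$. Then some fiber supports a random vector $u$ with $\Sigma=\mathbb Euu^\top\succ0$ and*
$$\mathsf W(\Sigma^{-1/2}K)\le C(n+k)\log^3(ek).$$

*Proof.* **An extremal position.** Let $\mathcal M$ be the set of matrices $\mathbb E[u(g)g^\top]$, where $u$ is a measurable map from $\mathbb R^k$ into a single fiber. This set is bounded, and it is convex because $\mathcal R$ is.

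It contains an invertible matrix. To see this, choose a basis $v_1,\ldots,v_k$ with $v_i\in\mathcal R_{\omega_i}$. The map $u(g)=\frac1k\sum_i\operatorname{sign}(g_i)v_i$ takes values in the fiber over $\frac1k\sum_i\omega_i$, and its matrix has columns $\sqrt{2/\pi}\,v_i/k$.

For invertible $M$, put $\Phi(M)=\mathsf W(M^{-1}K)=\mathbb Eh_K(M^{-\top}g)$. This function is continuous and tends to infinity with $\|M^{-1}\|$. It therefore has a minimizer $M_0$ among the invertible elements of the closure $\overline{\mathcal M}$.

The conclusion of the lemma is unchanged when an invertible linear map is applied to $K$ and to all fibers. Applying $M_0^{-1}$, we may assume $M_0=I$. Let $\phi=\Phi(I)>0$.

**The first-order condition.** The gradient $v(g)=\nabla h_K(g)$ exists almost surely and lies in $K$. Put $H=\mathbb E[v(g)g^\top]$. By Gaussian integration by parts, $H$ is the Hessian at $0$ of the smooth convex function $y\mapsto\mathbb Eh_K(y+g)$. So $H$ is symmetric, with eigenvalues $\mu_1\ge\cdots\ge\mu_k\ge0$, and
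$$\operatorname{tr}H=\mathbb E\langle v(g),g\rangle=\phi.$$
For $M=\mathbb E[u(g)g^\top]\in\mathcal M$, minimality and dominated convergence give
$$0\le\frac{d}{ds}\Phi\big(I+s(M-I)\big)\Big|_{s=0^+}=\phi-\operatorname{tr}(MH)=\phi-\mathbb E\langle Hu(g),g\rangle.$$
Taking $u(g)$ to be a measurable maximizer of $\langle Hu,g\rangle$ over $\mathcal R_\omega$, we obtain
$$\mathsf W(H\mathcal R_\omega)\le\phi\qquad\text{for every }\omega\in\Omega. \tag{2}$$

**A large fiber.** Apply (T1) to the norm with unit ball $K$. With Markov's inequality, it gives $\mathbb P(Hg/\kappa\in K)\ge1/2$ for some $\kappa\le C\log(ek)$.

Fix $j$ with $\mu_j>0$, and put $\lambda=j/(n+j)$. Any $v\in K$ lies in some fiber $\mathcal R_{\omega'}$. Since all fibers contain $0$, convexity gives $\lambda v\in\mathcal R_\omega$ for every $\omega\in\lambda\omega'+(1-\lambda)\Omega$. This set occupies at least a fraction $(1-\lambda)^n\ge e^{-j}$ of the volume of $\Omega$, measured in its affine hull. By Fubini's theorem, some $\omega$ satisfies
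$$\mathbb P(\lambda Hg/\kappa\in\mathcal R_\omega)\ge e^{-j}/2.$$

Let $\Pi$ be the orthogonal projection onto the span of the top $j$ eigenvectors of $H$, and let $Q=\Pi H\mathcal R_\omega$. The $j$-dimensional Gaussian vector $(\lambda/\kappa)\Pi H^2g$ falls in $Q$ with probability at least $e^{-j}/2$. Its density is at most $(\kappa/(\lambda\mu_j^2))^j$. Hence $\operatorname{vol}(Q)^{1/j}\ge c\lambda\mu_j^2/\kappa$.

Projection does not increase Gaussian width, so (2) and (T2) imply
$$\phi\ge\mathsf W(Q)\ge\frac{c\,j^2\mu_j^2}{\kappa(n+k)}.$$

**Summing the eigenvalues.** We have shown that $\mu_j\le C\sqrt{\kappa(n+k)\phi}/j$ for all $j$. Summing gives $\phi\le C\log(ek)\sqrt{\kappa(n+k)\phi}$, and so $\phi\le C(n+k)\log^3(ek)$.

Finally, choose an invertible $M=\mathbb E[u(g)g^\top]\in\mathcal M$ with $\Phi(M)\le2\phi$, and let $\Sigma=\mathbb E[u(g)u(g)^\top]$. Then
$$\Sigma-MM^\top=\mathbb E\big[(u(g)-Mg)(u(g)-Mg)^\top\big]\succeq0.$$
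Thus $\Sigma^{-1}\preceq M^{-\top}M^{-1}$, and $\mathsf W(\Sigma^{-1/2}K)\le\Phi(M)\le2\phi$. ∎

**Lemma C.2.** *Let $u$ be a random vector with values in a bounded set $\mathcal U\subset\mathbb R^k$, where $k\le d$, and suppose $\Sigma=\mathbb Euu^\top\succ0$. There are $u_1,\ldots,u_{4d}\in\mathcal U$ with $\sum_iu_iu_i^\top\succeq d\,\Sigma$.*

*Proof.* This is the lower-barrier argument of Batson et al. (2012). We may assume $\Sigma=I$. Suppose $A\succ0$ and $\operatorname{tr}A^{-1}\le1$. Put $B=A-I/2\succ0$ and
$$\beta=\operatorname{tr}B^{-1}-\operatorname{tr}A^{-1}=\tfrac12\operatorname{tr}(B^{-1}A^{-1}).$$
Cauchy–Schwarz gives $4\beta^2\le\operatorname{tr}(B^{-2}A^{-1})\operatorname{tr}A^{-1}$. Hence
$$\operatorname{tr}B^{-2}=2\beta+\tfrac12\operatorname{tr}(B^{-2}A^{-1})\ge2\beta+2\beta^2\ge\beta(1+\operatorname{tr}B^{-1}).$$
By averaging, some $u\in\mathcal U$ has $u^\top B^{-2}u\ge\beta(1+u^\top B^{-1}u)$. For this $u$, the Sherman–Morrison formula gives $\operatorname{tr}(B+uu^\top)^{-1}\le\operatorname{tr}A^{-1}\le1$.

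Start from $A=kI$ and repeat this step $4d$ times. The result is $(k-2d)I+\sum_iu_iu_i^\top\succ0$. ∎

*Proof of Theorem 4.4.* Apply Lemma C.1 in $\operatorname{span}K$, with $\Omega=\mathcal A\times\mathcal Z\subset\mathbb R^{2d}$ and
$$\mathcal R_{(a,b)}=\{v\in G_b:\ a\pm v/2\in\mathcal A\}\subseteq K.$$
The set $\mathcal R$ is compact and convex, and its fibers are symmetric and contain $0$. They cover $K$: for $v=p-p'$ with $p,p'\in\mathcal A$, take $a=(p+p')/2$ and take $b$ from Proposition 4.3(a).

Lemma C.2 then gives $4d$ points in the selected fiber with $V\succeq d\Sigma$. Therefore $\mathsf W(V^{-1/2}K)\le d^{-1/2}\mathsf W(\Sigma^{-1/2}K)\le C\sqrt d\log^3(ed)$. ∎

## D Proofs for Section 5: Reachability

### D.1 Proof of Theorem 5.1

We show that low regret requires a large log-determinant, and that a large log-determinant requires a long path. The first lemma combines two standard information bounds, as in Russo and Zou (2016) and Kakade and Ng (2004).

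**Lemma D.1.** *Let $\vartheta$ be uniform on $\{\pm\epsilon/\sqrt k\}^k$. Suppose a policy chooses $u_1,\ldots,u_n\in\mathbb R^k$ with $\|u_t\|\le\varrho\le1$ and observes $Y_t=\langle\vartheta,u_t\rangle+N(0,1)$. Put $U=\sum_tu_tu_t^\top$ and $\mathcal L=\mathbb E\sum_t(\varrho\epsilon-\langle\vartheta,u_t\rangle)$.*

*(a) If $\mathcal L\le n\varrho\epsilon/2$, then $\mathbb E\log\det(I+8\epsilon^2U/k)\ge k/8$.*

*(b) For $\epsilon=\min\{1/2,k/(9\sqrt n)\}$, we have $\mathcal L\ge c\varrho\min\{n,k\sqrt n\}$.*

*Proof.* (a) Let $\mathcal I$ be the mutual information between $\vartheta$ and the transcript, and let $\bar u=\frac1n\sum_tu_t$. The Donsker–Varadhan inequality and Hoeffding's lemma give
$$s\,\mathbb E\langle\vartheta,\bar u\rangle\le\mathcal I+\frac{s^2\varrho^2\epsilon^2}{2k}\qquad(s>0).$$
By hypothesis, $\mathbb E\langle\vartheta,\bar u\rangle\ge\varrho\epsilon/2$. Taking $s=k/(2\varrho\epsilon)$ yields $\mathcal I\ge k/8$.

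Let $P_\vartheta$ be the law of the transcript, and let $\overline P$ be the mixture of these laws under the prior $N(0,\sigma^2I)$, with $\sigma^2=8\epsilon^2/k$. Put $S=\sum_t(Y_t-\langle\vartheta,u_t\rangle)u_t$. With $\xi\sim N(0,\sigma^2I)$,
$$\frac{d\overline P}{dP_\vartheta}=e^{-\epsilon^2/(2\sigma^2)}\,\mathbb E_\xi\exp\Big(\langle\xi,S-\vartheta/\sigma^2\rangle-\tfrac12\xi^\top U\xi\Big)\ge e^{-k/16}\det(I+\sigma^2U)^{-1/2}.$$
The inequality uses the symmetry of $\xi$ and $\cosh\ge1$. Hence
$$\mathcal I\le\mathbb E_\vartheta\operatorname{KL}(P_\vartheta\|\overline P)\le\frac k{16}+\frac12\,\mathbb E\log\det(I+\sigma^2U),$$
which proves (a).

(b) For this $\epsilon$ we have $\log\det(I+\sigma^2U)\le\sigma^2n\le8k/81<k/8$. So the hypothesis of (a) fails. ∎

**Lemma D.2.** *Let $u_0=0$, let $u_1,\ldots,u_n\in\mathbb R^k$, and put $P=\sum_{t=1}^n\|u_t-u_{t-1}\|$. For every $\sigma>0$,*
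$$\log\det\Big(I+\sigma^2\sum_{t=1}^nu_tu_t^\top\Big)\le C(\sigma^2nP^2)^{1/3}.$$

*Proof.* Let $V_t=\sigma^{-2}I+\sum_{s<t}u_su_s^\top$ and $q_t=\|u_t\|_{V_t^{-1}}$, with $q_0=0$. The left side equals $\sum_t\log(1+q_t^2)$.

Put $f(q)=q-q/\sqrt{1+q^2}$. Sherman–Morrison gives $\|u_{t-1}\|_{V_t^{-1}}=q_{t-1}-f(q_{t-1})$. By the triangle inequality,
$$q_t\le q_{t-1}-f(q_{t-1})+\sigma\|u_t-u_{t-1}\|.$$
Summing and using $f(q_n)\le q_n$, we get $\sum_{t=1}^nf(q_t)\le\sigma P$.

The function $f$ is positive on $(0,\infty)$, with $f(q)\sim q^3/2$ at zero and $f(q)\sim q$ at infinity. Thus $\log(1+q^2)\le Cf(q)^{2/3}$ for all $q\ge0$. Hölder's inequality now bounds the sum by $Cn^{1/3}(\sigma P)^{2/3}$. ∎

*Proof of Theorem 5.1.* **The instance.** Let $k=d-1$ and $N=\tau-w+1\ge\tau/2$. Define
$$\mathcal X=\{(u,y)\in\mathbb R^k\times\mathbb R:\ \|u\|\le\tfrac12,\ 0\le y\le\tfrac12\},$$
$$\mathcal C=\Big\{((u_i,y_i))_{i=1}^w\in\mathcal X^w:\ \sum_{i=1}^w\|u_{i+1}-u_i\|\le\frac4N\sum_{i=1}^wy_i\Big\},\qquad u_{w+1}:=u_1.$$
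Assumption 4.1 holds, and $\mathcal Z=\mathcal X$.

To go from $(u,y)$ to $(u',y')$, move from $u$ to $u'$ in $N$ equal steps with last coordinate $1/2$, and then play $(u',y')$ for $w-1$ rounds. A window containing $m$ of the moving rounds has cyclic variation at most $2m/N$ and has $\sum_iy_i\ge m/2$. It is therefore feasible, and Assumption 4.2 holds.

**Movement costs regret.** For a feasible sequence, let $P_0=\sum_{t=2}^T\|u_t-u_{t-1}\|$. Take the windows that start at rounds $1,w,2w-1,\ldots$ and fit in the horizon, together with the last window. They cover every consecutive pair of rounds and contain each round at most three times. Hence $P_0\le\frac{12}N\sum_ty_t\le\frac{24}\tau\sum_ty_t$.

Let $\theta^\star=(\vartheta,-1/2)$ with $\|\vartheta\|\le1/2$. The offline value is $T\|\vartheta\|/2$, and the known term $-y_t/2$ can be removed from the observations. If $\mathfrak R$ is the policy's worst-case regret, then under any prior on $\vartheta$,
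$$\mathfrak R\ge\mathbb E\Big[\sum_{t=1}^T\Big(\frac{\|\vartheta\|}2-\langle\vartheta,u_t\rangle\Big)+\frac\tau{48}P_0\Big]. \tag{3}$$
All terms on the right are nonnegative.

**The statistical term.** Lemma D.1(b) with $\varrho=1/2$ gives $\mathfrak R\ge c\min\{T,d\sqrt T\}$.

**The diameter term.** Take $\vartheta=\pm e_1/2$ with a uniform sign. With probability at least $1/2$ we have $\langle\vartheta,u_1\rangle\le0$. On this event, either $P_0\ge1/4$ or $\langle\vartheta,u_t\rangle\le1/8$ for all $t$. So (3) gives $\mathfrak R\ge c\min\{T,\tau\}$. This proves the theorem if $T\le\tau$. Otherwise it shows $\tau\le C\mathfrak R$, which we now use.

**The mixed term.** Use the prior of Lemma D.1 with $\epsilon=\min\{1/2,k\sqrt\tau\,T^{-3/4}\}$. If $\mathfrak R>T\epsilon/4$, then $\mathfrak R\ge c\min\{T,d\sqrt\tau\,T^{1/4}\}$.

Otherwise Lemma D.1(a) applies. By (3), the path length in Lemma D.2 satisfies $\mathbb EP\le\frac12+48\mathfrak R/\tau\le C\mathfrak R/\tau$. The two lemmas and Jensen's inequality give
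$$\frac k8\le C\Big(\frac{\epsilon^2T}k\Big)^{1/3}\Big(\frac{\mathfrak R}\tau\Big)^{2/3},\qquad\text{so}\qquad\mathfrak R\ge\frac{c\,\tau k^2}{\epsilon\sqrt T}\ge c\,k\sqrt\tau\,T^{1/4}.$$
Taking the largest of the three lower bounds proves the theorem. ∎

### D.2 Proof of Theorem 5.2

We first analyze one phase and then choose the schedule. Put $\Lambda=\log^6(ed)$.

**Lemma D.3.** *Let $\mathcal A\subseteq\mathcal Z$ be compact and convex with more than one point. Let $\epsilon\in(0,2]$, $\nu\in(0,1]$ and $\delta\in(0,1/4]$, and put $\gamma=\epsilon/4$ and $q=\nu^{-2}\log(1/\delta)$. A learner at rest can play a predetermined feasible sequence, ending at rest, and compute $\widehat\theta\in\mathbb Q^d$ with the following properties.*

*(a) Conditionally on the past, $h_{\mathcal A-\mathcal A}(\widehat\theta-\theta^\star)\le\nu$ with probability at least $1-\delta$.*

*(b) The sequence consists of $n_0$ travel rounds and $n_1$ measurement rounds. Every measurement round plays a point of $(1-\gamma)\mathcal A+\gamma\mathcal Z$, and*
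$$n_0+\epsilon n_1\le C\Big(\tau+d^2q\epsilon+\min\big\{d\tau,\ (d^4\tau^2\Lambda q\epsilon)^{1/3}\big\}\Big).$$

*Proof.* Put $K=\mathcal A-\mathcal A$. All inverses are taken on $\operatorname{span}K$.

**Estimation.** Suppose $u_1,\ldots,u_{4d}\in K$ and $V=\sum_iu_iu_i^\top$ satisfy $\mathsf W(V^{-1/2}K)\le C\sqrt{d\Lambda'}$, where $\Lambda'\in\{1,\Lambda\}$. Suppose also that we observe $y_i=\langle\theta^\star,u_i\rangle+\zeta_i$, where the vector $\zeta$ is $\sigma$-sub-Gaussian. Let $\widetilde\theta=V^{-1}\sum_iy_iu_i$. For $v\in K$,
$$\langle\widetilde\theta-\theta^\star,v\rangle=\langle\xi,V^{-1/2}v\rangle,\qquad\xi=V^{-1/2}\sum_i\zeta_iu_i,$$
and $\xi$ is $\sigma$-sub-Gaussian. By (T3), there is a universal $C_1\ge1$ such that
$$\sigma^{-2}\ge C_1d\Lambda'q \tag{4}$$
implies $h_K(\widetilde\theta-\theta^\star)\le\nu/2$ with probability at least $1-\delta$. Rounding $\widetilde\theta$ to a rational grid point within distance $\nu/4$ then gives (a).

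It remains to obtain observations satisfying (4). Define the step size, quarter-period and amplitude
$$\rho=\frac\gamma{4\tau}=\frac\epsilon{16\tau},\qquad N=\Big\lceil\big(4C_1d\Lambda q/\rho^2\big)^{1/3}\Big\rceil,\qquad\alpha=N\rho.$$
Since $q\ge1$, the quantity inside the ceiling is at least one. Hence $d\tau\alpha\le C(d^4\tau^2\Lambda q\epsilon)^{1/3}$. For (b), it therefore suffices to show
$$n_0+\epsilon n_1\le C\big(\tau+d^2q\epsilon+d\tau\min\{1,\alpha\}\big). \tag{5}$$

**Case $\alpha\le1/2$: oscillation.** Take $a,b,u_i$ from Theorem 4.4, so that $\Lambda'=\Lambda$. Starting from $s_0=0$, let $s_1,\ldots,s_{4N}$ rise by $\rho$ for $N$ steps, fall by $\rho$ for $2N$ steps, and rise by $\rho$ for $N$ steps. Then
$$s_{4N}=0,\qquad|s_t|\le\alpha,\qquad\sum_ts_t=0,\qquad\sum_ts_t^2\ge\rho^2N^3.$$
Travel to rest at $z=(1-\gamma)a+\gamma b$. For $i=1,\ldots,4d$ in turn, play
$$(1-\gamma)(a+s_tu_i)+\gamma b,\qquad t=1,\ldots,4N,$$
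and call the observations $Y_{i,t}$. Finally, play $z$ for $w-1\le\tau$ rounds, which we count as travel.

The points $a+s_tu_i$ lie in $\mathcal A$, and their increments are $\pm\rho u_i$. Proposition 4.3(b), applied to this sequence together with the rests before and after it, shows feasibility. Set
$$y_i=\frac{\sum_ts_tY_{i,t}}{(1-\gamma)\sum_ts_t^2}.$$
The term $\langle\theta^\star,z\rangle$ cancels, so $y_i=\langle\theta^\star,u_i\rangle+\zeta_i$. The weights are predetermined and the blocks are disjoint. Iterating the conditional noise bound shows that $\zeta$ is $\sigma$-sub-Gaussian with
$$\sigma^{-2}=(1-\gamma)^2\sum_ts_t^2\ge\rho^2N^3/4.$$
This gives (4). Also $n_0\le2\tau$ and $\epsilon n_1=16dN\epsilon=256\,d\tau\alpha$, which gives (5).

**Case $\alpha>1/2$: switching.** By (T4) and Lemma C.2, there are $u_1,\ldots,u_{4d}\in K$ with $\mathsf W(V^{-1/2}K)\le\sqrt d$, so we may take $\Lambda'=1$. Write $u_i=p_i-p_i'$ with $p_i,p_i'\in\mathcal A$.

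Travel to each of these $8d$ points in turn, and play it $N'=\lceil2C_1dq\rceil$ times. Let $y_i$ be the difference of the sample means at $p_i$ and $p_i'$. Then $\sigma^2=2/N'$, which gives (4). Also $n_0\le8d\tau\le16d\tau\min\{1,\alpha\}$ and $n_1=8dN'\le Cd^2q$, which gives (5). ∎

**Algorithm 1: Small-Amplitude Elimination.** The input is a target accuracy $\epsilon_*\in(0,1]$. Define
$$r_1=2/\epsilon_*,\qquad r_{j+1}=r_j^{2/3},\qquad\epsilon_j=\epsilon_*r_j,\qquad\nu_j=\epsilon_{j+1}/2,\qquad\delta_j=r_j^{-2},$$
and let $J$ be the last index with $r_J\ge2$. Execute the following steps, stopping after round $T$.

1. Play a fixed point of $\mathcal Z$ for $w-1$ rounds, and set $\mathcal A_1=\mathcal Z$.
2. For $j=1,\ldots,J$: if $\mathcal A_j$ is a single point, set $\mathcal A_{j+1}=\mathcal A_j$. Otherwise run Lemma D.3 with $(\mathcal A_j,\epsilon_j,\nu_j,\delta_j)$, obtain $\widehat\theta_j$, and set
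$$\mathcal A_{j+1}=\{z\in\mathcal A_j:\ \langle\widehat\theta_j,z\rangle\ge h_{\mathcal A_j}(\widehat\theta_j)-\nu_j\}.$$
3. Travel to a point of $\mathcal A_{J+1}$ and stay there.

*Proof of Theorem 5.2.* **Admissibility.** Each $\mathcal A_j$ is nonempty, compact and convex. Each phase is feasible and starts and ends at rest. The estimates are rational, so only countably many active sets can occur, and all choices are measurable.

**Elimination.** Write $\Delta(x)=\langle\theta^\star,z^\star-x\rangle\le2$. Say that phase $j$ *fails* if it is completed and the inequality in Lemma D.3(a) is violated.

Suppose $z^\star\in\mathcal A_j$ and phase $j$ is completed without failing. Then $\langle\widehat\theta_j,z-z^\star\rangle\le\nu_j$ for all $z\in\mathcal A_j$, so $z^\star\in\mathcal A_{j+1}$. Moreover, every $z\in\mathcal A_{j+1}$ satisfies
$$\Delta(z)\le\langle\widehat\theta_j,z^\star-z\rangle+\nu_j\le2\nu_j=\epsilon_{j+1}.$$
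Both conclusions are trivial for a skipped phase.

Let $\Xi=\epsilon_j$ if $j$ is the first phase to fail, and let $\Xi=0$ if none fails. The active sets are nested and $\epsilon_1=2$. So on every sample path, $\Delta\le\epsilon_j+\Xi$ on each set $\mathcal A_j$ that is constructed. A measurement round of phase $j$ therefore has $\Delta(x_t)\le\frac32\epsilon_j+\Xi$. A round spent at the final point has $\Delta(x_t)\le2\epsilon_*+\Xi$.

**Summing over phases.** Since $r_{J-i}\ge2^{(3/2)^i}$, the sum $\sum_{j\le J}r_j^{-p}$ is bounded by a constant for each fixed $p>0$. In particular,
$$\mathbb E\,\Xi\le\sum_{j\le J}\delta_j\epsilon_j=\epsilon_*\sum_{j\le J}r_j^{-1}\le C\epsilon_*.$$
The parameter $q_j=\nu_j^{-2}\log(1/\delta_j)$ satisfies
$$q_j\epsilon_j=\frac{8r_j^{-1/3}\log r_j}{\epsilon_*}\le\frac{Cr_j^{-1/6}}{\epsilon_*}.$$
Thus $\sum_jq_j\epsilon_j\le C/\epsilon_*$ and $\sum_j(q_j\epsilon_j)^{1/3}\le C\epsilon_*^{-1/3}$.

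Charge $2$ to each initial or travel round. All our per-round upper bounds are nonnegative, so a phase cut short by the horizon can be charged in full. The terms $\Xi$ contribute at most $T\,\mathbb E\,\Xi$ in total. Lemma D.3(b) and (1) now give
$$\operatorname{Reg}^{\rm off}_\pi(T;\theta^\star)\le C\Big(w+\tau J+T\epsilon_*+\frac{d^2}{\epsilon_*}+\min\Big\{d\tau J,\ \Big(\frac{d^4\tau^2\Lambda}{\epsilon_*}\Big)^{1/3}\Big\}\Big). \tag{6}$$

**Tuning.** Put $B=d\sqrt\tau\,(\Lambda T)^{1/4}$. If $B\le d\tau\ell_T$, take $\epsilon_*=(d\sqrt T+B)/T$, so that $(d^4\tau^2\Lambda/\epsilon_*)^{1/3}\le B$. Otherwise take $\epsilon_*=d/\sqrt T$.

In both cases $\epsilon_*\ge d/\sqrt T$, so $d^2/\epsilon_*\le d\sqrt T$ and $J\le C\ell_T$. When $\epsilon_*\le1$, (6) is then the claimed bound. When $\epsilon_*>1$, the policy plays a fixed point of $\mathcal Z$ throughout, and its regret is at most $2T\le2T\epsilon_*$, which also satisfies the claim. ∎

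## E Proofs for Section 6: Hardness

### E.1 Proof of Theorem 6.1

**The instance.** Put $r=\lceil\log(9D)\rceil$, $N=\lfloor D/r\rfloor$ and $w=r+1$. Then $D/2\le rN\le D$. Let $\mathsf M$ be the moving average $(\mathsf My)_t=\frac1N\sum_{i=0}^{N-1}y_{t-i}$. Define $\mathcal C$ as the set of all blocks of $w$ consecutive terms of $\mathsf M^ry$, where $y$ ranges over $\mathcal X^{\mathbb Z}$.

This set is a linear image of a finite power of $\mathcal X$, so it is compact and convex. It contains every constant window. Hence $V_T^{\rm off}(\theta^\star)=T\|\theta^\star\|$, and every round has nonnegative regret.

A history in $\mathcal S_1$ is produced by $r+r(N-1)=rN$ consecutive inputs $y_t$. Concatenating the inputs for two histories leads from the first to the second in $rN$ feasible rounds. So the history-state diameter is at most $D$.

**Trajectories have low approximate rank.** Let $(\nabla x)_t=x_t-x_{t-1}$. Since $(\nabla\mathsf My)_t=(y_t-y_{t-N})/N$, every feasible sequence satisfies
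$$\|(\nabla x)_t\|\le2/N\quad(t\ge2),\qquad\|(\nabla^rx)_t\|\le(2/N)^r\quad(t>r). \tag{7}$$
Consider a block of at most $\ell=\lceil D/40\rceil$ rounds, reindexed from $0$. We claim that its actions are within distance $e^{-r}$ of a subspace of dimension at most $r$. This is trivial if the block has at most $r$ rounds.

Otherwise, let $p$ be the polynomial of degree less than $r$ that interpolates $x_0,\ldots,x_{r-1}$. Its values lie in the span of these vectors. Summing $\nabla^r(x-p)=\nabla^rx$ a total of $r$ times gives, for $r\le t\le D/40$,
$$\|x_t-p(t)\|\le\binom tr\Big(\frac2N\Big)^r\le\Big(\frac{2et}{rN}\Big)^r\le\Big(\frac e{10}\Big)^r\le e^{-r}.$$
This proves the claim. Consequently, the first $n$ actions lie within $e^{-r}$ of a subspace $E$ with $\dim E\le r(1+40n/D)$.

**Large dimension.** Suppose $d\ge24r^2$, and let $n=\min\{T,\lfloor dD/(1000r^2)\rfloor\}\ge1$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Splitting along $E$ and $E^\perp$, and using $8n/d\le8D$, we get on every sample path
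$$
\begin{aligned}
\log\det\Big(I+\frac8d\sum_{t\le n}x_tx_t^\top\Big)&\le\dim E\cdot\log(1+8D)+8De^{-2r}\\
&\le r^2+\frac d{25}+1<\frac d8.
\end{aligned}
$$
Lemma D.1(a), with $k=d$ and $\epsilon=\varrho=1$, shows that the worst-case regret exceeds $n/2\ge c\min\{T,dD/r^2\}$.

**Small dimension.** Suppose $d<24r^2$, and take $\theta^\star=\pm e_1$ with a uniform sign. With probability at least $1/2$ we have $\langle\theta^\star,x_1\rangle\le0$. By (7), the mean reward then stays at most $1/2$ for $\min\{T,\lceil N/4\rceil\}$ rounds. The regret is therefore at least $c\min\{T,D/r\}$, and $D/r\ge dD/(24r^3)$.

In both cases, Lemma D.1(b) also gives the lower bound $c\min\{T,d\sqrt T\}$. Taking the larger bound completes the proof. ∎

### E.2 Proof of Proposition 6.2

Let $N=\lfloor D/2\rfloor$ and $\iota=1/(2\sqrt{dN})$. Form a tree with center $0$ and $d$ legs of $N$ edges each. Leg $i$ passes through the points $\iota je_i/N$ for $1\le j<N$ and ends at the tip $e_i$. Let $\mathcal C$ consist of the ordered pairs of equal or adjacent vertices. It is cyclically invariant and has history-state diameter $2N\le D$.

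In the first $n=\min\{T,\lfloor dN/2\rfloor\}$ rounds, the learner visits at most $1+d/4\le d/2$ tips. So under $\theta^\star=0$, some tip $e_i$ is missed with probability at least $1/2$.

Until that tip is played, the mean rewards under $\theta^\star=0$ and $\theta^\star=e_i$ differ by at most $\iota$. Stop the transcript after round $n$, or when $e_i$ is first selected and before its reward is seen, whichever comes first. The two laws of the stopped transcript have KL divergence at most $n\iota^2/2\le1/16$.

By Pinsker's inequality, the tip is missed with probability at least $1/4$ under $\theta^\star=e_i$. The regret is then at least $n(1-\iota)/4\ge c\min\{T,dD\}$. ∎
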